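\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\knom}{k_{\mathrm{nom}}}

\title{\LARGE\bf Safety without Accuracy: End-to-End Imitation Learning over Convex Classes using Singular Barrier Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning is often used to train a sensor-based controller from an expert that knows the true state. Safety guarantees for this procedure rely on a small imitation error, which is unattainable when the sensor confuses states that the expert treats differently. We show that accuracy is not needed. Consider a control-affine system with a smooth compact safe set $\{h\ge0\}$, and least-squares dataset aggregation (DAgger) with random restarts, random input biases and a slowly rising cap on the labels. Let the expert add $\psi(h)L_gh^\top$ to any bounded nominal controller, with $\psi$ nonincreasing and $\int_0\psi=\infty$. Then, for every Lipschitz sensor and every compact convex class of uniformly Lipschitz controllers that contains a robustly safe one, almost surely all iterates after some finite round render the safe set exactly forward invariant. Among experts of this form, the divergence of the integral is also necessary for such a guarantee. In particular, no bounded expert provides it. Neither does any sequence of datasets fixed in advance. We do not bound the round at which safety begins. For linearly parameterized controllers with a safety margin and interior starts, however, a tuned variant has a number of training failures bounded independently of the number of rounds and with no explicit dependence on dimension.
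\end{abstract}

\section{Introduction}

A common way to obtain a vision-based controller is to design an expert that reads the true state in simulation, and then to regress the expert's actions onto camera images. This form of imitation learning (IL) separates control design from perception, and it has worked well in autonomous driving \cite{pan,chen}. In this paper we ask which experts make the learned controller safe.

We take safety to mean forward invariance of a set. Control barrier functions (CBFs) provide state-feedback controllers with this property \cite{ames}, and input-to-state safety (ISSf) describes how the invariant set grows under input errors \cite{kolathaya}. Cosner, Yue and Ames \cite{cosner} brought these tools to IL. They showed that a Lipschitz controller which fits a robust CBF expert on a fine sample of the boundary keeps an enlarged set invariant. The enlargement grows with the largest training error. More recently, Gadipudi, Sojoudi and Tomlin \cite{gadipudi} bounded the collision probability of a distilled safety filter by its mean training loss, under a coverage assumption.

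Both guarantees are useful only if the learner can reproduce the expert. Often it cannot. Occlusion or a limited field of view makes different states look alike, and regression then averages their labels. This obstacle is known as the imitation gap \cite{weihs}. Analyses of distillation control it through conditions such as exact or approximate decodability of the state \cite{cai,song}, and conditions for a certificate to survive a lossy encoder are studied in \cite{mootz}. In practice the CBF expert is redesigned to use only what the camera can see \cite{yoo}.

A different response is to change the training procedure, by using a Hamiltonian loss \cite{carius}, a constraint-aware loss \cite{caojoa}, or corrective steps driven by a safety filter \cite{cao}. Such methods leave open what plain regression on expert labels can guarantee. The general theory of DAgger and value aggregation \cite{ross,aggrevate} does not settle this either. It bounds an expected finite-horizon cost for the best iterate, and the last iterate can deteriorate unless a stability constant is small \cite{cheng}.

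This paper gives an expert that is chosen without knowledge of the sensor and that transfers safety however poorly it is imitated. Its simplest form is
\begin{equation}\label{eq:log}
\knom(x)+\frac{\varepsilon}{h(x)}L_gh(x)^\top,\qquad\varepsilon>0 .
\end{equation}
Suppose that the controller class is compact, convex and uniformly Lipschitz, and has a robustly safe member. We show that least-squares DAgger with the randomized rollouts of Section \ref{sec:robust} then almost surely produces only finitely many unsafe controllers (Theorem \ref{thm:main}). The safe set is not enlarged and the horizon is infinite. The theorem also identifies exactly which experts have this property, within a family that contains all bounded experts. For the class of all Lipschitz controllers with a large enough constant, the hypothesis reduces to a condition on the sensor that is necessary up to the strictness of one inequality (Corollary \ref{cor:helly}). Theorem \ref{thm:limits} shows that the guarantee is lost for datasets fixed in advance and for nonconvex classes. Theorem \ref{thm:count} gives a finite-sample bound for linear parameterizations with a margin.

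To the best of our knowledge, this is the first guarantee of exact invariance for least-squares imitation that places no condition on the imitation error. The expert itself is a classical repulsive field \cite{khatib}, related to the reciprocal barriers of \cite{ames}. What is new is its behavior under regression, together with the converse results.

\section{Problem Setup}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)(u+d),
\end{equation}
with state $x\in\R^n$, $n\ge2$, input $u\in\R^m$ and matched disturbance $d\in\R^m$. The maps $f$ and $g$ are continuously differentiable. The state should remain in a compact set $\cC$, and $\|\cdot\|_\infty$ denotes the supremum norm on $\cC$. We write $B_r(z)$ for an open ball, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

\subsection{Imitation Learning}

A \emph{sensor} is a locally Lipschitz map $c:\R^n\to\R^q$, not necessarily injective. An end-to-end controller has the form $k=\kappa\circ c$ with $\kappa$ locally Lipschitz. We regard it as a function of the state.

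\begin{definition}[Admissible Class]
A set $\cH$ of end-to-end controllers is \emph{admissible} if their restrictions to $\cC$ share a Lipschitz constant and form a convex set that is compact in $\|\cdot\|_\infty$.
\end{definition}

One example is a linear layer on fixed Lipschitz features, with weights in a compact convex set. Another is the closed convex hull of a uniformly bounded, uniformly Lipschitz family of networks. A third, by the Arzel\`a--Ascoli theorem, is
\begin{equation}\label{eq:lipclass}
\cH_\Lambda=\{\kappa\circ c\mid\kappa:\R^q\to\cU\text{ is $\Lambda$-Lipschitz}\},
\end{equation}
where $\cU\subset\R^m$ is a compact convex input set.

Training follows DAgger \cite{ross}. In round $j$ the current controller $k_j\in\cH$ generates a rollout $x_j:[0,\tau_j]\to\cC$, and the expert labels it using a state feedback $k_E^j$. The losses are
\begin{equation}\label{eq:loss}
\ell_j(k)=\frac12\int_j\|k-k_E^j\|^2,\qquad\cL_j=\sum_{i\le j}\ell_i,
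\end{equation}
where $\int_jF$ abbreviates $\int_0^{\tau_j}F(x_j(t))\,dt$. The first controller is arbitrary. Each later one is a measurable function of the past such that, almost surely,
\begin{equation}\label{eq:erm}
\cL_j(k_{j+1})-\min_{\cH}\cL_j=o(j).
\end{equation}
Thus the mean optimization error tends to zero. The mean loss itself may remain large.

\subsection{Safety and Control Barrier Functions}

Let $\cC=\{x\mid h(x)\ge0\}$, where $h$ is twice continuously differentiable and $\nabla h\ne0$ on $\partial\cC=\{h=0\}$. Put $\bar h=\max_\cC h$ and
\[
\dot h(x,u)=L_fh(x)+L_gh(x)u,
\]
with $L_fh=\nabla h^\top f$ and $L_gh=\nabla h^\top g$.

\begin{definition}[Safety]
A controller $k$ is \emph{safe at level} $\delta'\ge0$ if every solution of \eqref{eq:sys} with $u=k(x)$, $x(0)\in\cC$ and measurable $\|d(t)\|\le\delta'$ stays in $\cC$ for all $t\ge0$. It is \emph{unsafe} if it is not safe at level $0$.
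\end{definition}

If $\dot h(x,k(x)+d)>0$ for all $x\in\partial\cC$ and $\|d\|\le\delta'$, then the same holds near $\partial\cC$, so $k$ is safe at level $\delta'$. If $\dot h(x,k(x))<0$ at some $x\in\partial\cC$, we say that $k$ \emph{fails at} $x$. Such a controller is unsafe.

Let $\Sigma=\{x\in\partial\cC\mid L_gh(x)=0\}$. We assume throughout that
\begin{equation}\label{eq:cbf}
L_fh>0\text{ on }\Sigma,\qquad\Sigma\ne\partial\cC .
\end{equation}
The first condition is the strict CBF condition on the boundary. The second excludes the case in which the input has no effect on safety.

\section{Robust Safety}\label{sec:robust}

This section defines the margin of a controller and the way rollouts are collected. It then proves two continuity properties that connect the rollouts to worst-case behavior.

\subsection{Margins and Rollouts}

Fix a disturbance level $\delta>0$.

\begin{definition}[Robust Safety]
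Let
\begin{align*}
s(x,u)&=\dot h(x,u)-\delta\|L_gh(x)\|,\\
\mu(k)&=\min_{x\in\partial\cC}s(x,k(x)).
\end{align*}
A controller is \emph{robustly safe} if its margin $\mu(k)$ is positive.
\end{definition}

The margin is concave and continuous in $k$. Any controller that points strictly inward on $\partial\cC$ is robustly safe for small enough $\delta$.

Fix a horizon $T>0$ and a distribution $\nu$ on $\cC$ whose density is bounded and is positive on $\mathrm{Int}(\cC)$. In round $j$, we draw $x_j(0)\sim\nu$ and a constant bias $d_j$ uniform on $B_\delta(0)$, independently of each other and of the past. We run \eqref{eq:sys} with $u=k_j(x)$ and $d=d_j$ until time $T$ or until $h=0$, whichever comes first. This stopping time is $\tau_j$. Perturbing the input during data collection is standard practice \cite{dart}.

Set $I_j=1$ if the rollout reaches $\partial\cC$, which we call a \emph{crash}, and $I_j=0$ otherwise. Let $p_j$ be the probability of a crash given the past.

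We will use the following strong law \cite[Thm.~2.18]{hall}: martingale differences $\xi_j$ with $\sum_j\E\xi_j^2/j^2<\infty$ satisfy $\sum_{j\le N}\xi_j=o(N)$ almost surely.

\subsection{Continuity Properties}

Let $\cH$ be admissible with Lipschitz constant $\mathfrak L$. Let $V>0$ bound the closed-loop speed on $\cC$ over all $k\in\cH$ and $\|d\|\le\delta$. Define
\[
Q_j(e)=\sum_{i\le j}\int_i\|e\|^2 .
\]

\begin{lemma}\label{lem:uniform}
Almost surely, every sequence $e_j\in\cH-\cH$ with $Q_j(e_j)=o(j)$ satisfies $\|e_j\|_\infty\to0$.
\end{lemma}

\begin{proof}
Fix a rational $r>0$. Since $\cC$ is the closure of its interior, there are finitely many interior points $z$ whose balls $B_r(z)$ cover $\cC$. Choose $\rho\le r$ with every $B_{2\rho}(z)\subset\mathrm{Int}(\cC)$. A rollout starting in $B_\rho(z)$ stays in $B_{2\rho}(z)$ for time at least $\min\{T,\rho/V\}$. By the law of large numbers there is $c_r>0$ such that, for all large $j$, the first $j$ rollouts spend time at least $c_rj$ in each $B_{2\rho}(z)$.

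Any $e\in\cH-\cH$ is $2\mathfrak L$-Lipschitz, so $\|e\|\ge\|e\|_\infty-6\mathfrak Lr$ on one of these balls. Hence
\[
Q_j(e)\ge c_rj\,(\|e\|_\infty-6\mathfrak Lr)_+^2 .
\]
This gives $\limsup\|e_j\|_\infty\le6\mathfrak Lr$ for every rational $r>0$.
\end{proof}

\begin{lemma}\label{lem:crash}
For each $\epsilon>0$ there is $p(\epsilon)>0$ such that $\mu(k_j)\le-\epsilon$ implies $p_j\ge p(\epsilon)$.
\end{lemma}

\begin{proof}
There are $x^*\in\partial\cC$ and $\|d^*\|\le\delta$ with $\dot h(x^*,k_j(x^*)+d^*)\le-\epsilon$. By equicontinuity there is $r>0$, independent of $k_j,x^*,d^*$, such that $\dot h(x,k_j(x)+d)\le-\epsilon/2$ for $x\in\cC\cap B_{2r}(x^*)$ and $d\in B_r(d^*)$. Put $t_0=\min\{T,r/V\}$. Choose $r'\le r$ so that $h<\epsilon t_0/2$ within distance $r'$ of $\partial\cC$.

Every rollout with $x_j(0)\in B_{r'}(x^*)$ and $d_j\in B_r(d^*)$ crashes by time $t_0$. A distribution with full support on a compact set gives uniformly positive mass to balls of a fixed radius centered in that set. Applying this to $x_j(0)$ and to $d_j$ proves the claim.
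\end{proof}

\section{Main Result}

We now determine which experts transfer safety to every admissible class that is capable of it.

\begin{definition}[Barrier Expert]\label{def:expert}
A \emph{barrier expert} is a state feedback $\knom+\psi(h)v$, where
\begin{itemize}
\item $\knom:\cC\to\R^m$ is bounded and Borel measurable,
\item $\psi:(0,\bar h]\to[0,\infty)$ is continuous and nonincreasing,
\item $v:\cC\to\R^m$ is continuous, with $\|v\|=\|L_gh\|$ on $\partial\cC$.
\end{itemize}
Its labels in round $j$ are
\begin{equation}\label{eq:labels}
k_E^j=\knom+\psi_j(h)v,\qquad\psi_j=\min\{\psi,M_j\},
\end{equation}
where $1\le M_j\uparrow\infty$ is a fixed sequence with $\sum_jM_j^2/j^2<\infty$.
\end{definition}

Taking $\psi=0$ gives every bounded expert. This includes the CBF quadratic program of \cite{ames} and the robust expert of \cite{cosner}, whenever they are bounded on $\cC$. Define
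\[
\Psi(a)=\int_a^{\bar h}\psi,\quad\Psi_j(a)=\int_a^{\bar h}\psi_j,\quad Y_j=\Psi(h(x_j(0))).
\]
We require $\nu$ to satisfy $\E Y_1<\infty$. A density proportional to $1/(1+\Psi(h))$ always does. For the expert \eqref{eq:log}, so does the uniform density.

\begin{remark}
The labels are never applied to the plant, so they need not respect input limits. They do not depend on the sensor, on the learner or on the drift $f$, and they are never revised once recorded.
\end{remark}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cbf}. Train by \eqref{eq:erm} on the rollouts of Section \ref{sec:robust}, with labels from a barrier expert and $\E Y_1<\infty$. Consider the conditions
\begin{equation}\label{eq:cond}
\int_0^{\bar h}\psi=\infty\qquad\text{and}\qquad v=L_gh^\top\text{ on }\partial\cC .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that both hold. Take any sensor and any admissible class that contains a robustly safe controller. Then almost surely, for each $\delta'<\delta$, all but finitely many $k_j$ are safe at level $\delta'$.
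\item[(ii)] Suppose that either fails. Then there are a sensor and an admissible class containing a robustly safe controller for which, under exact minimization, almost surely all but finitely many $k_j$ are unsafe.
\end{enumerate}
\end{theorem}

For example, with $v=L_gh^\top$ and $\psi(a)=\varepsilon a^{-\beta}$, the guarantee holds exactly when $\beta\ge1$, whatever the value of $\varepsilon>0$.

The proof of (i) rests on a comparison between losses. Define the \emph{task loss} and the \emph{label mass} of rollout $j$ by
\[
J_j(k)=\frac12\int_j\|k-\knom\|^2,\qquad A_j=\int_j\psi_j(h)\le M_jT .
\]

\begin{lemma}\label{lem:compare}
Let $\cH$ be admissible and $v=L_gh^\top$ on $\partial\cC$. For each $\epsilon>0$ there is a constant $K_\epsilon\ge0$ such that, for all $j$ and all $k\in\cH$,
\[
\ell_j(k_j)-\ell_j(k)\ge\Psi_j(0)I_j+(\mu(k)-\epsilon)A_j-Y_j-K_\epsilon .
\]
\end{lemma}

\begin{proof}
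Expanding the squares gives
\[
\ell_j(k_j)-\ell_j(k)=J_j(k_j)-J_j(k)+\int_j\psi_j(h)v^\top(k-k_j).
\]
Along the rollout, $v^\top(k-k_j)=P-\frac{d}{dt}h(x_j(t))$, where
\[
P=\dot h(x,k+d_j)+(v^\top-L_gh)(k-k_j).
\]
Since $\Psi_j'=-\psi_j$, the derivative term integrates to $\Psi_j(h(x_j(\tau_j)))-\Psi_j(h(x_j(0)))$. This is at least $\Psi_j(0)I_j-Y_j$. Therefore
\begin{equation}\label{eq:identity}
\begin{split}
\ell_j(k_j)-\ell_j(k)\ge{}&J_j(k_j)-J_j(k)+\Psi_j(0)I_j\\
&-Y_j+\int_j\psi_j(h)P .
\end{split}
\end{equation}
Let $D>0$ bound the diameter of $\cH$. Then
\[
P\ge s(x,k(x))-D\|v^\top-L_gh\|.
\]
The right side is bounded and equicontinuous over $k\in\cH$, and it is at least $\mu(k)$ on $\partial\cC$. So there is $r>0$, independent of $k$ and $j$, with $P\ge\mu(k)-\epsilon$ wherever $h\le r$. Where $h>r$, we have $\psi_j(h)\le\psi(r)$ and $P-\mu(k)$ is bounded. The task losses are bounded as well, and the claim follows.
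\end{proof}

Inequality \eqref{eq:identity} is a continuous-time performance difference argument \cite{kakade,aggrevate}, with $\Psi_j(h)$ in the role of the value function. It shows that a crash costs about $\Psi_j(0)$ relative to any controller of nonnegative margin. By itself this controls only the frequency of crashes. To control every late iterate, we track how much the optimal training loss would increase if safety were imposed as a constraint.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $k^\star\in\cH$ have margin $\mu^\star>0$. By monotone convergence $\Psi_j(0)\to\infty$, and also $\Psi_j(0)\le\bar hM_j$. We may therefore fix a sample path on which \eqref{eq:erm} and Lemma \ref{lem:uniform} hold and
\begin{equation}\label{eq:slln}
\sum_{j\le N}(Y_j-\E Y_1)=o(N),\quad\sum_{j\le N}\Psi_j(0)(p_j-I_j)=o(N).
\end{equation}
Let $\hat k_j$ minimize $\cL_j$ over $\cH$. There is a constant $K>0$ such that, for $k,k'\in\cH$,
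\begin{align}
|\ell_j(k)-\ell_j(k')|&\le K(1+A_j)\|k-k'\|_\infty,\label{eq:lip}\\
\cL_j(k)-\cL_j(\hat k_j)&\ge\tfrac12Q_j(k-\hat k_j).\label{eq:sc}
\end{align}
The first bound follows by factoring the difference of squares. The second is first-order optimality of a quadratic on the convex set $\cH$.

\emph{Step 1: one rollout changes the fit very little.} By \eqref{eq:erm}, \eqref{eq:lip} and $M_j=o(j)$,
\[
\cL_j(k_j)-\cL_j(\hat k_j)\le o(j)+KD(1+M_jT)=o(j).
\]
Then \eqref{eq:sc} and Lemma \ref{lem:uniform} give $\omega_j:=K\|k_j-\hat k_j\|_\infty\to0$. As in the usual analysis of follow-the-leader \cite{kalai},
\begin{equation}\label{eq:btl}
\min_\cH\cL_j-\min_\cH\cL_{j-1}\ge\ell_j(\hat k_j)\ge\ell_j(k_j)-\omega_j(1+A_j).
\end{equation}

\emph{Step 2: the total label mass grows at most linearly.} Summing \eqref{eq:btl} shows that, for every $k\in\cH$,
\begin{equation}\label{eq:regret}
\sum_{j\le N}\big(\ell_j(k_j)-\ell_j(k)\big)\le\sum_{j\le N}\omega_j(1+A_j).
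\end{equation}
Take $k=k^\star$ and apply Lemma \ref{lem:compare} with $\epsilon=\mu^\star/2$:
\[
\sum_{j\le N}\Big(\Psi_j(0)I_j+\big(\tfrac{\mu^\star}{2}-\omega_j\big)A_j\Big)\le\sum_{j\le N}(Y_j+K_\epsilon+\omega_j).
\]
The right side is $O(N)$, and eventually $\omega_j\le\mu^\star/4$. Thus $\bar A:=\limsup_N\frac1N\sum_{j\le N}A_j$ is finite, and
\begin{equation}\label{eq:small}
\sum_{j\le N}\omega_j(1+A_j)=o(N),\qquad\sum_{j\le N}I_j=o(N).
\end{equation}

\emph{Step 3: imposing safety costs $o(j)$.} Let $\cS=\{k\in\cH\mid\mu(k)\ge0\}$, let $k_j'$ minimize $\cL_j$ over this compact set, and put
\[
F_j=\cL_j(k_j')-\cL_j(\hat k_j)\ge0 .
\]
We first show that a large value of $F_{j-1}$ makes a crash likely. By concavity of $\mu$, the controller $(1-\theta)k_j+\theta k^\star$ lies in $\cS$ for $\theta=\mu(k_j)_-/(\mu(k_j)_-+\mu^\star)$. It is within $D\mu(k_j)_-/\mu^\star$ of $k_j$. So \eqref{eq:erm} and \eqref{eq:lip} give
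\[
F_{j-1}\le K'j\,\mu(k_j)_-+o(j),\qquad K'=KD(1+\bar A)/\mu^\star .
\]
Fix $\eta>0$. By Lemma \ref{lem:crash}, for all large $j$,
\begin{equation}\label{eq:force}
F_{j-1}>\eta j\ \Longrightarrow\ p_j\ge p\big(\eta/(2K')\big)>0 .
\end{equation}

Next we show that crashes reduce $F_j$. We use $\cL_j(k_j')\le\cL_j(k_{j-1}')$, then \eqref{eq:btl}, and then Lemma \ref{lem:compare} with $k=k_{j-1}'$ and $\epsilon=\eta$:
\begin{align}
F_j-F_{j-1}&\le\ell_j(k_{j-1}')-\ell_j(k_j)+\omega_j(1+A_j)\nonumber\\
&\le K''-\Psi_j(0)p_j+\eta A_j+\xi_j.\label{eq:drift}
\end{align}
Here $K''=K_\eta+\E Y_1$ and
\[
\xi_j=\Psi_j(0)(p_j-I_j)+(Y_j-\E Y_1)+\omega_j(1+A_j).
\]
The partial sums of $\xi_j$ are $o(N)$ by \eqref{eq:slln} and \eqref{eq:small}. Hence $\max_{i\le N}|\sum_{j=i}^N\xi_j|=o(N)$.

Since $\Psi_j(0)\to\infty$, \eqref{eq:force} gives a round $j_0$ such that $\Psi_j(0)p_j\ge K''$ whenever $j\ge j_0$ and $F_{j-1}>\eta j$. Given $N\ge j_0$, let $i$ be the last index in $[j_0,N]$ with $F_{i-1}\le\eta i$, or $i=j_0$ if there is none. Summing \eqref{eq:drift} from $i$ to $N$ gives
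\[
F_N\le\max\{\eta N,F_{j_0-1}\}+K''+\eta\sum_{j\le N}A_j+o(N).
\]
So $\limsup F_N/N\le\eta(1+\bar A)$. As $\eta$ was arbitrary, $F_N=o(N)$.

\emph{Step 4: exact invariance.} By \eqref{eq:sc} and Lemma \ref{lem:uniform}, $\|k_j'-\hat k_j\|_\infty\to0$. With Step 1 this gives $\liminf\mu(k_j)\ge0$. For $x\in\partial\cC$ and $\|d\|\le\delta'<\delta$ we have both
\begin{align*}
\dot h(x,k_j(x)+d)&\ge\mu^\star-D\|L_gh(x)\|,\\
\dot h(x,k_j(x)+d)&\ge\mu(k_j)+(\delta-\delta')\|L_gh(x)\|.
\end{align*}
The first bound is positive where $\|L_gh\|<\mu^\star/D$. For large $j$, the second is positive on the rest of $\partial\cC$. Hence $k_j$ is safe at level $\delta'$.
\end{proof}

For the converse, we build a class in which fitting the expert better in the interior requires giving up safety.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $c(x)=x$. By \eqref{eq:cbf} and compactness, $k^\circ=\lambda L_gh^\top$ is robustly safe for large $\lambda$.

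Fix a ball $B_{3\rho}(z)$ with closure in $\mathrm{Int}(\cC)$. Let $w=R\chi e$, where $R\ge1$, $e$ is a unit vector, and $\chi$ is a smooth cutoff supported in this ball and equal to $1$ on $B_{2\rho}(z)$. Put $W_j=\int_j\|w\|^2$. Suppose that $k_j=k^\circ+aw$ on the ball for some $a\in[0,1]$. The speed there is $O(R)$, so a rollout starting in $B_\rho(z)$ spends time at least of order $1/R$ where $\|w\|=R$. Thus
\begin{equation}\label{eq:W}
\E[W_j\mid\text{past}]\ge c_0R,
\end{equation}
with $c_0>0$ independent of $R$ and $j$. The labels are uniformly bounded on the ball, so for a constant $K_0$,
\begin{equation}\label{eq:young}
|(k^\circ-k_E^j)^\top w|\le K_0+\|w\|^2/4 .
\end{equation}

Below we choose a $C^1$ map $\phi$ that vanishes on the ball and such that $k^\circ+\theta\phi$ fails at some boundary point for all $\theta\ge1/2$. The class is the segment
\[
k^\theta=k^\circ+(1-\theta)w+\theta\phi,\qquad\theta\in[0,1].
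\]
It is admissible, and $k^0$ is robustly safe. Let $X_j$ be the derivative of $\ell_j(k^\theta)$ at $\theta=1/2$. By \eqref{eq:young},
\[
X_j\le K_1-\frac{W_j}{4}-\int_j\psi_j(h)v^\top\phi,
\]
where $K_1$ is independent of $R$ and depends on $\phi$ only through a bound on $\|\phi\|_\infty$. Choose $R$ with $c_0R/4\ge K_1+2$. It suffices to arrange that
\begin{equation}\label{eq:goal}
\E\Big[-\int_j\psi_j(h)v^\top\phi\ \Big|\ \text{past}\Big]\le1 .
\end{equation}
Indeed, then $\E[X_j\mid\text{past}]\le-1$ and $|X_j|=O(M_j)$, so the strong law gives $\sum_{i\le j}X_i<0$ for all large $j$. By convexity, every minimizer of $\cL_j$ then has $\theta>1/2$ and is unsafe.

\emph{Case 1: $v(x_1)\ne L_gh(x_1)^\top$ for some $x_1\in\partial\cC$.} Put $e_1=v(x_1)-L_gh(x_1)^\top$. The two vectors have equal norms, so
\[
v(x_1)^\top e_1=\tfrac12\|e_1\|^2=-L_gh(x_1)e_1 .
\]
Let $\phi$ be a large multiple of $\chi_1e_1$, where $\chi_1\ge0$ is a bump at $x_1$ supported away from the ball and where $v^\top e_1>0$. Then $v^\top\phi\ge0$, and \eqref{eq:goal} holds.

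\emph{Case 2: $\int_0^{\bar h}\psi<\infty$.} Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $r>0$, set
\[
\phi=-\beta\,\zeta(h/r)L_gh^\top .
\]
Since $\Sigma\ne\partial\cC$, we can fix $\beta$, and then $R$, independently of $r$. We have
\[
\operatorname{div}(g\phi)=-\tfrac{\beta}{r}\zeta'(h/r)\|L_gh\|^2-\beta\zeta(h/r)\operatorname{div}(gL_gh^\top).
\]
The first term is nonnegative. So the closed-loop divergence on $\cC$ is bounded below uniformly in $r$, $\theta$ and $d_j$. By Liouville's formula, the density of the state over rollouts that have not yet stopped is uniformly bounded for $t\le T$. The left side of \eqref{eq:goal} is therefore at most a constant times
\[
\int_{\{0<h<r\}}\psi(h(x))\,dx=O\Big(\int_0^r\psi\Big),
\]
by the coarea formula. This tends to zero with $r$, so \eqref{eq:goal} holds for small $r$.
\end{proof}

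Part (i) does not assert that the controllers converge, and it gives no bound on the last unsafe round. It also uses restarts throughout $\cC$ and lets training rollouts reach the boundary, so it is best suited to training in simulation.

\begin{remark}[Finite Datasets]
Suppose that $M_j=O(\log j)$. Then one labeled frame per rollout suffices, taken at an independent uniform time in $[0,T]$ and discarded if that time exceeds $\tau_j$. The sampled loss, multiplied by $T$, is unbiased for $\ell_j$. It is bounded by $O(\log^2j)$ and is $O(\log j)$-Lipschitz in $k$. The class has a $j^{-1/(2n)}$-net of log-cardinality $O(\sqrt j\log j)$. Azuma's inequality with deviation $j^{4/5}$ and the Borel--Cantelli lemma show that the cumulative sampled loss is uniformly within $o(j)$ of $\cL_j$. Its minimizers therefore satisfy \eqref{eq:erm}.
\end{remark}

For a rich class, the hypothesis of Theorem \ref{thm:main}(i) becomes a condition on the sensor alone.

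\begin{corollary}\label{cor:helly}
Let $\cU$ be compact and convex. Suppose that whenever $x_0,\dots,x_m\in\partial\cC$ (not necessarily distinct) have the same observation,
\begin{equation}\label{eq:helly}
\text{some }u\in\cU\text{ satisfies }s(x_i,u)>0\text{ for all }i.
\end{equation}
Then Theorem \ref{thm:main}(i) applies to the class $\cH_\Lambda$ in \eqref{eq:lipclass} for all large $\Lambda$.

Conversely, suppose that some deterministic causal output-feedback controller, possibly with memory, is safe at level $\delta$, with inputs in $\cU$ that are right-continuous at $t=0$. Then \eqref{eq:helly} holds with $\ge$ in place of $>$.
\end{corollary}

\begin{proof}
The tuples in question form a compact set, so $\max_{u\in\cU}\min_is(x_i,u)\ge2\gamma$ on it for some $\gamma>0$. Helly's theorem states that a family of compact convex subsets of $\R^m$ has a common point if every $m+1$ of them do. So for each $y\in c(\partial\cC)$ there is $u_y\in\cU$ with $s(x,u_y)\ge2\gamma$ on $\partial\cC\cap c^{-1}(y)$.

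Let $O_y$ be the complement of the compact set $c(\{x\in\partial\cC\mid s(x,u_y)\le\gamma\})$. It contains $y$ and all points outside $c(\partial\cC)$, so finitely many of the $O_y$ cover $\R^q$. As in \cite{artstein}, combine the corresponding $u_y$ by a Lipschitz partition of unity. Since $s$ is affine in $u$, the resulting map $\kappa$ satisfies $\mu(\kappa\circ c)\ge\gamma$.

For the converse, the initial input $u$ depends only on the initial observation. If $s(x_i,u)<0$, the worst constant disturbance drives the state from $x_i$ out of $\cC$ immediately.
\end{proof}

The logarithmic expert also costs little in task performance, measured along the learner's own rollouts.

\begin{corollary}\label{cor:task}
In Theorem \ref{thm:main}(i), use the expert \eqref{eq:log}. Let $k\in\cH$ satisfy the robust CBF inequality $s(x,k(x))\ge-\alpha h(x)$ on $\cC$, with $\alpha\ge0$. Then almost surely
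\begin{multline*}
\limsup_{N\to\infty}\frac1N\sum_{j\le N}\big(J_j(k_j)-J_j(k)\big)\\
\le\varepsilon\Big(\alpha T+\E_{x\sim\nu}\log\frac{\bar h}{h(x)}\Big).
\end{multline*}
\end{corollary}

\begin{proof}
In \eqref{eq:identity} we have $\psi_j(h)P\ge-\varepsilon\alpha$ and $Y_j=\varepsilon\log(\bar h/h(x_j(0)))$. Sum over $j$ and use \eqref{eq:slln}, \eqref{eq:regret} and \eqref{eq:small}.
\end{proof}

The next result shows that neither interaction nor convexity can be removed from Theorem \ref{thm:main}(i).

\begin{theorem}\label{thm:limits}
Assume \eqref{eq:cbf} and take $c(x)=x$.
\begin{enumerate}
\item[(i)] Let $\mathcal D_1,\mathcal D_2,\ldots$ be any fixed sequence of finite nonempty datasets of pairs $(x,u)\in\cC\times\R^m$. There is an admissible class containing a robustly safe controller whose least-squares fit to $\mathcal D_j$ is unsafe for infinitely many $j$.
\item[(ii)] For every barrier expert there is a class of three $C^1$ controllers, one of them robustly safe, for which exact minimization in \eqref{eq:erm} almost surely gives an unsafe controller in all but finitely many rounds.
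\end{enumerate}
\end{theorem}

\begin{proof}
Let $k^\circ$ be as above. Since $n\ge2$, the set $\partial\cC\setminus\Sigma$ contains two points $x_+\ne x_-$. Using a bump at each, choose a smooth $\phi$ such that $k^\circ\pm\phi$ fails at $x_\pm$.

(i) Write $\langle\cdot\rangle_j$ for the average over $\mathcal D_j$, and put $\sigma_j(\phi')=\langle u^\top\phi'(x)\rangle_j$.

Suppose first that $\sigma_j(\phi')$ is unbounded in $j$ for some $C^1$ map $\phi'$. After adding a small multiple of $\phi'$ to $\phi$ if necessary, we may assume that $\sigma_j(\phi)$ is unbounded. On the class $\{k^\circ+\theta\phi\mid|\theta|\le1\}$, the derivative of the mean loss in $\theta$ is a bounded term minus $\sigma_j(\phi)$. So infinitely often the minimizer is an endpoint, and both endpoints are unsafe.

Now suppose that $\sigma_j(\phi')$ is bounded for each $C^1$ map $\phi'$. Pass to a subsequence along which the empirical state distributions converge weakly to some $\pi$. We seek a smooth $w$ with $w(x_+)=0$ such that $k^\circ+2w$ is robustly safe. The class will be the segment from the unsafe controller $k^\circ+\phi+w$ to $k^\circ+2w$. At the unsafe end, the derivative of the mean loss along the segment is
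\begin{multline}\label{eq:offline}
\big\langle(k^\circ+\phi+w-u)^\top(w-\phi)\big\rangle_j\\
\ge\tfrac12\langle\|w\|^2\rangle_j-\sigma_j(w)-K_2,
\end{multline}
with $K_2$ independent of $w$ and $j$. When this is positive, the unsafe end is the unique minimizer. Take $w=R\chi e$, with $\chi\in[0,1]$ a smooth cutoff and $e$ a unit vector, chosen as follows.

If $\operatorname{supp}\pi$ contains a point $z\notin\Sigma$, we may assume $z\ne x_+$ by replacing $\phi$ with $-\phi$. Choose a small bump $\chi$ at $z$ and a vector $e$ with $\chi L_gh\,e\ge0$ on $\partial\cC$. Then $k^\circ+2w$ is robustly safe for all $R>0$. The lower limit of \eqref{eq:offline} is at least $\frac12R^2\int\chi^2d\pi-O(R)$, which is positive for large $R$.

If $\operatorname{supp}\pi\subset\Sigma$, fix $R$ with $R^2>2K_2$. Let $\chi=1$ on $\Sigma$, with support that avoids $x_+$ and on which $2R\|L_gh\|<\mu(k^\circ)$. Choose the sign of $e$ so that $\sigma_j(w)\le0$ infinitely often along the subsequence. Since $\langle\|w\|^2\rangle_j\to R^2$, \eqref{eq:offline} is again positive infinitely often.

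(ii) Let $w$ be the interior bump in \eqref{eq:W}, and take the class $\{k^\circ+w,\,k^\circ+\phi,\,k^\circ-\phi\}$. By \eqref{eq:young},
\begin{multline*}
\ell_j(k^\circ+w)-\tfrac12\big(\ell_j(k^\circ+\phi)+\ell_j(k^\circ-\phi)\big)\\
\ge W_j/4-T\big(K_0+\|\phi\|_\infty^2/2\big).
\end{multline*}
For large $R$, \eqref{eq:W} and the strong law make the partial sums eventually positive. From then on $k^\circ+w$ is never a minimizer.
\end{proof}

Theorem \ref{thm:limits}(i) covers arbitrarily fine boundary grids and arbitrarily robust experts. The negative results use classes built for the purpose, so they exclude a guarantee for all classes and do not say that a particular class must fail. They also do not concern methods that change the loss or revise the labels.

Finally, we give a finite-sample bound for a variant in which the gain is tuned to the number of rounds. The proof combines \eqref{eq:identity} with a margin argument of perceptron type \cite{novikoff}.

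\begin{theorem}\label{thm:count}
Let $k^\theta(x)=\Phi(c(x))\theta$, where $\Phi$ is locally Lipschitz with spectral norm at most $1$, and $\theta$ ranges over a compact convex set on which $\|\theta\|\le R$. Assume that $\|\knom\|\le R$ and $\|L_gh\|\le G$ on $\cC$. Suppose that some member $k^\star$ satisfies $s(x,k^\star(x))\ge\gamma>0$ wherever $0\le h(x)\le\Delta$, with $\Delta>0$.

Fix $\varepsilon\in(0,1]$ and $N\ge8/\varepsilon^2$. In each of $N$ rounds use the labels
\[
\knom+M(1-h/\Delta)_+L_gh^\top,\qquad M=\varepsilon\gamma N/G^2,
\]
and let $k_j$ minimize $\cL_{j-1}(k^\theta)+\frac\lambda2\|\theta\|^2$ with $\lambda=\varepsilon NT$. Then, for arbitrary initial states with $h\ge\Delta$ and arbitrary measurable disturbances bounded by $\delta$,
\begin{gather*}
\sum_{j\le N}I_j\le\frac{6G^2R^2T}{\varepsilon\gamma\Delta},\\
\frac1N\sum_{j\le N}\big(J_j(k_j)-J_j(k^\star)\big)\le\varepsilon R^2T .
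\end{gather*}
\end{theorem}

\begin{proof}
Let $b_j$ be the gradient of $\ell_j$ with respect to $\theta$ at the current parameter. By $\lambda$-strong convexity, round $j$ raises the minimum of the regularized loss by at least $\ell_j(k_j)-\|b_j\|^2/(2\lambda)$. Hence
\[
\sum_{j\le N}\big(\ell_j(k_j)-\ell_j(k^\star)\big)\le\frac{\lambda R^2}{2}+\sum_{j\le N}\frac{\|b_j\|^2}{2\lambda}.
\]
Since $\|b_j\|\le2RT+GA_j$ and $A_j\le MT$,
\[
\frac{\|b_j\|^2}{2\lambda}\le\frac{4R^2T}{\varepsilon N}+\gamma A_j .
\]
Inequality \eqref{eq:identity} holds along every rollout, whether or not the disturbance is constant. Here $Y_j=0$, $\Psi_j(0)=M\Delta/2$, and its last term is at least $\gamma A_j$. The label masses cancel, leaving
\begin{multline*}
\sum_{j\le N}\big(J_j(k_j)-J_j(k^\star)\big)+\frac{M\Delta}{2}\sum_{j\le N}I_j\\
\le\frac{\varepsilon NTR^2}{2}+\frac{4R^2T}{\varepsilon}\le\varepsilon NTR^2 .
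\end{multline*}
This gives the second bound. The first follows from $J_j(k_j)\ge0$ and $J_j(k^\star)\le2R^2T$.
\end{proof}

If the initial states and disturbances are i.i.d.\ across rounds, a uniformly chosen iterate therefore crashes on a fresh rollout with probability at most $6G^2R^2T/(\varepsilon\gamma\Delta N)$. No dimension, covering number or Lipschitz constant appears in this bound. Unlike Theorem \ref{thm:main}, it concerns only the horizon $T$.

\section{Examples}

We close with two examples that can be worked by hand. In the first, an ambiguous sensor defeats cloning even when the learner has unlimited capacity. In the second, the hypothesis of Theorem \ref{thm:main}(i) fails.

\subsection{A Sensor with Blind Sectors}

Consider $\dot x=x+u+d$ in $\R^2$ with $h(x)=(1-\|x\|^2)/2$. On the unit circle, $\dot h(x,u)=-1-x^\top u$. Let $E$ be the set of points with radius in $[1/2,2]$ and angle in $[-30^\circ,30^\circ]\cup[110^\circ,120^\circ]$. The sensor
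\[
c(x)=\operatorname{dist}(x,E)\,(1,x)\in\R^3
\]
returns a blank observation on $E$ and is injective elsewhere.

For $\knom=0$, the expert of \cite{cosner} returns on the circle the smallest input satisfying
\[
\dot h(x,u)-\varphi\|L_gh\|^2-a-b\|u\|\ge0,
\]
where $\varphi,a\ge0$ and $0\le b<1$ are robustness parameters. This input is $-\lambda x$ with $\lambda=(1+\varphi+a)/(1-b)$.

Sample the circle on a uniform grid. At the blank observation, an unrestricted least-squares fit outputs $-\lambda\bar x$, where $\bar x$ is the mean of the grid points in $E$. At the boundary point $x^*$ with angle $120^\circ$, refining the grid gives
\[
\dot h(x^*,-\lambda\bar x)\to-1+\lambda\,\frac{\sin10^\circ-1/2}{7\pi/18}\approx-1-0.27\lambda .
\]
The clone is unsafe, and a more robust expert makes it leave $\cC$ faster.

The sensor nevertheless permits safety. Let $\cU$ be the disk of radius $5$ and let $\delta=1/4$. The input $-5(\cos45^\circ,\sin45^\circ)$ gives $\dot h\ge5\cos75^\circ-1>0.29$ on both blind arcs, and $-5x$ works at every other boundary point. So \eqref{eq:helly} holds. By Corollary \ref{cor:helly}, DAgger with the expert \eqref{eq:log} over $\cH_\Lambda$, for large $\Lambda$, almost surely yields safe controllers from some round on.

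\subsection{Inverted Pendulum}

Consider the pendulum $\ddot\vartheta=\sin\vartheta+u+d$ with the elliptical safe set of \cite{cosner}, where the controller receives both an image and the angular velocity. Suppose instead that it receives only an image, which depends on $\vartheta$ alone. Every closed-loop vector field is then divergence-free, so its net flux through $\partial\cC$ is zero. A controller with $\mu(k)\ge0$ would have strictly inward net flux. Hence $\max_\cH\mu<0$ for every admissible class.

Training reveals this. By Lemma \ref{lem:crash} and the strong law, the long-run fraction of rollouts that crash stays bounded away from zero. Under the hypotheses of Theorem \ref{thm:main}(i), that fraction tends to zero by \eqref{eq:small}. With an expert satisfying \eqref{eq:cond}, a persistent crash rate thus shows that the class contains no robustly safe controller.

\end{document}
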